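# When Is Bayesian Feature Selection an Ising Model? Sharp Thresholds for Responses Drawn from the Model

Claude

*Autonomous unpublished manuscript*

## Abstract

The Bayesian Ising Approximation replaces the posterior over feature subsets in L2 penalized regression by a pairwise spin model. It was derived for very large penalties. Here, we ask when the exact posterior is close to *any* Ising model. We use the flat prior on subsets, a response drawn from the Bayesian model, and the total variation distance. For $n$ samples and features of squared length $n$, we construct an Ising model that is accurate whenever the penalty satisfies $\lambda\gg n^{4/3}$, whatever the number $p$ of features and their correlations. This scale cannot be lowered. If also $XX^T\succeq cpI$, our model is accurate at every penalty once $p\gg n^{4/3}$. For the same designs with $n\log n\ll p\ll n^{4/3}$ and $\lambda=O(p)$, the distance to the nearest Ising model tends to one. For models with $k$-spin interactions, the corresponding threshold is $p\asymp n^{(k+2)/(k+1)}$.

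## I. Introduction

Regression problems in genomics often have far more features than samples. The data then leave many subsets of features plausible, and a Bayesian analysis describes this uncertainty by a distribution on $2^p$ configurations of binary indicators. In general, its logarithm contains interactions of every order.

Fisher and Mehta [1,2] expanded this logarithm to second order in the inverse of the L2 penalty $\lambda$. They obtained an Ising model, the Bayesian Ising Approximation (BIA). They estimated that the expansion breaks down at $\lambda^*=n(1+pr)$, where $r$ is the root-mean-squared correlation between features. For their gene expression data, $\lambda^*$ exceeds $10^6$.

The failure of one series does not show that higher order interactions matter, since other fields and couplings might still work. We therefore ask: **how far is the exact posterior from the nearest Ising model?** We answer this for responses drawn from the model itself. An upper bound in terms of ridge leverage scores holds for every design and penalty. A matching impossibility result holds for a broad class of designs with many features, including strongly correlated and duplicated ones. Both extend to interactions of any fixed order.

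The closest rigorous work that we know concerns product approximations or a few coordinates at a time. Mukherjee and Sen [3] give conditions under which the mean field approximation is correct to leading order. Lee, Deb and Mukherjee [4] prove central limit theorems for projections of the posterior, with $p\ll n^{2/3}$ for white noise designs. Sáenz and Sur [5] characterize finite dimensional marginals. For a different prior, Berger et al. [6] find that inclusion probabilities are drawn towards $1/2$ when $p\gg n$. In contrast, we control the whole joint distribution in total variation, and our lower bound excludes every choice of couplings. Our sequence of thresholds resembles the one found for Wishart matrices by Chételat and Wells [7].

Section II fixes the model, Section III states the general results, and Section IV applies them to examples. The proofs of the general results are in the Appendix.

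## II. Bayesian Linear Regression

Let $X\neq0$ be a fixed $n\times p$ design with columns $x_j$. As in [1], the spins $s\in\{\pm1\}^p$ have a flat prior. We set $\beta_j=0$ if $s_j=-1$, and draw $\beta_j\sim N(0,\sigma^2/\lambda)$ independently otherwise. The response is $y\sim N(X\beta,\sigma^2I)$. With the prior $d\sigma/\sigma$, which is the case $a_0=b_0=0$ used for the BIA, the posterior is

$$
P_\lambda(s|y)\propto \det(\lambda I+X_sX_s^T)^{-1/2}\,\big[y^T(\lambda I+X_sX_s^T)^{-1}y\big]^{-n/2}. \tag{1}
$$

Here $X_s$ holds the columns with $s_j=+1$. We omit the intercept. One can be removed by projecting out the constant vector, which replaces $n$ by $n-1$.

**Throughout, $(s,y)$ is drawn from this model, with the same $\lambda$ as in Eq. (1).** The value of $\sigma$ is immaterial because Eq. (1) is invariant under rescaling $y$.

A *$k$-spin model* is a distribution $Q(s)\propto e^{q(s)}$ with $q$ a real polynomial of degree at most $k$. The cases $k=0,1,2$ give the prior, independent spins and Ising models. We study

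$$
d_k(y)=\inf\big\{\mathrm{TV}(P_\lambda(\cdot|y),Q): Q\text{ is a }k\text{-spin model}\big\}.
$$

The coefficients of $Q$ may depend on $X$, $y$ and $\lambda$ in any way. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. Positive constants $c,C$ depend only on $k$, and on $\alpha$ or $K$ where these appear.

## III. The Range of the Ising Approximation

### A. Expansion about the Half-Filled Model

The series in $1/\lambda$ expands Eq. (1) about the empty model. We expand about the prior mean of $X_sX_s^T$, which is $XX^T/2$. Define

$$
R=(2\lambda I+XX^T)^{-1},\qquad H=X^TRX,\qquad u_j=R^{1/2}x_j,\qquad A_j=u_ju_j^T,\qquad \Delta=\sum_js_jA_j .
$$

The numbers $\ell_j=H_{jj}=|u_j|^2$ are the ridge leverage scores of the features. Since $\|\sum_jA_j\|=\|H\|<1$, we have $\|\Delta\|<1$ for all $s\in[-1,1]^p$ and all $\lambda>0$.

Given $s$, the vector $z=\sqrt{2\lambda}\,R^{1/2}y/\sigma$ has law $N(0,I+\Delta)$. Put $\hat z=z/|z|$ and $G=(I+\Delta)^{-1}$. Then $P_\lambda(s|y)\propto e^F$, where

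$$
F=-\tfrac12\log\det(I+\Delta)-\tfrac n2\log(\hat z^TG\hat z). \tag{2}
$$

To approximate $F$ at order $k$, set

$$
\ell=\max_j\ell_j,\qquad v=\ell\|H\|,\qquad \tau_k^2=v^k\sum_j\ell_j^2,\qquad \theta(x)=\sum_{\nu=0}^k(-x)^\nu+\epsilon_kx^k .
$$

Here $\epsilon_k=0$ for even $k$ and $\epsilon_k=\sqrt v$ for odd $k$, which keeps $\theta$ positive on $[-1,1]$. Let $\psi$ be the Taylor polynomial of degree $k$ of $\log\theta$ at zero. Our $k$-spin model is

$$
Q_k(s|y)\propto e^{q_k},\qquad q_k=\tfrac12\operatorname{tr}\psi(\Delta)-\tfrac n2\big(\hat z^T\theta(\Delta)\hat z-1\big). \tag{3}
$$

For $k=2$ we have $\psi(x)=-x+x^2/2$. Thus $Q_2\propto\exp(\sum_ih_is_i+\frac12\sum_{i\ne j}J_{ij}s_is_j)$, with

$$
h_i=\tfrac12(a_i^2-\ell_i),\qquad J_{ij}=\tfrac12H_{ij}^2-a_ia_jH_{ij},\qquad a_i=\sqrt n\,\frac{x_i^TRy}{\sqrt{y^TRy}}. \tag{4}
$$

**Theorem 1.** *For every design, every $\lambda>0$ and every $k\ge0$,*

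$$
\mathbb E\,\mathrm{TV}(P_\lambda,Q_k)\le C(\tau_k+v).
$$

### B. Breakdown of Every Approximation

Under two conditions on the design, the same quantity $\tau_k$ also decides when all $k$-spin models fail.

**Theorem 2.** *Fix $k\ge0$ and $\alpha>0$. Consider a sequence of designs and penalties with $n\to\infty$ such that*

$$
\operatorname{tr}H^2\ge\alpha pv\qquad\text{and}\qquad \frac{\ell\log n}{\|H\|}\to0. \tag{5}
$$

*If $\tau_k\to\infty$, then $\mathbb E\,d_k\to1$.*

Each sum $\sum_iH_{ij}^2$ is at most $v$, and the first condition asks that their average be comparable to $v$. Given this, the second says that $p$ exceeds the effective rank $\operatorname{tr}H/\|H\|$ by a factor much larger than $\log n$. Neither condition bounds the correlation between individual features.

Eq. (5) implies $v\to0$. Under Eq. (5), therefore, the distance tends to zero if $\tau_k\to0$ and to one if $\tau_k\to\infty$.

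### C. Computing the Feature Selection Path

The marginal probabilities $(1+\langle s_j\rangle)/2$ have a simple approximation even when $\tau_2$ is large.

**Proposition 3.** *There are absolute constants $c,C$ such that, if $v\log(2n/v)\le c$, then for every $j$,*

$$
\mathbb E\big(\langle s_j\rangle-\tanh h_j\big)^2\le C\ell^2\,v\log(2n/v).
$$

The field $h_j$ is typically of order $\ell_j$. The relative error is therefore small when $\ell_j\asymp\ell$ and $v\log(2n/v)$ is small. After one singular value decomposition of $X$, all the fields can be computed in $O(np)$ operations for each $\lambda$.

### D. Remarks

The $a_j$ are rescaled ridge coefficients at penalty $2\lambda$. Ranking features by $h_j$ is thus a leverage-corrected version of the ridge screening of Wang and Leng [8].

For standardized data and $\lambda\to\infty$, the leading terms of Eq. (4) are

$$
\frac{n^2}{4\lambda}\Big(r^2(y,x_i)-\frac1n\Big)\quad\text{and}\quad \frac{n^3}{4\lambda^2}\Big(\frac{r^2(x_i,x_j)}{2n}-r(x_i,x_j)r(y,x_i)r(y,x_j)\Big).
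$$

These have the form of the BIA, with the factor $1/2$ on $r^2(x_i,x_j)$ as in [2]. The couplings in [1] contain a further term from the integration over $\sigma$, which Theorem 1 does not need. Our accuracy statements concern Eq. (4), not the original truncation.

## IV. Examples

### A. Features that Span the Sample Space

**Corollary 4.** *Let $n\to\infty$ and $p\gg n\log n$. Suppose that $|x_j|^2\le Kn$ for all $j$ and $XX^T\succeq(p/K)I$, with $K$ fixed.*

*(a) If $p\gg n^{(k+2)/(k+1)}$, then $\sup_{\lambda>0}\mathbb E\,\mathrm{TV}(P_\lambda,Q_k)\to0$.*

*(b) Suppose also that either $\lambda\le Kp$ or $XX^T\preceq KpI$. Then*

$$
\tau_k^2\asymp n\left[\frac{np}{(\lambda+p)^2}\right]^{k+1}.
$$

*If this quantity tends to zero, then $\mathbb E\,\mathrm{TV}(P_\lambda,Q_k)\to0$. If it tends to infinity, then $\mathbb E\,d_k\to1$.*

*Proof.* We have $v\le\ell\le Cn/(\lambda+p)$ and $\tau_k^2\le p\ell^{k+2}$, which gives (a). In (b), the $n$ nonzero eigenvalues of $H$ are all of order $p/(\lambda+p)$. Hence the mean and the maximum of the $\ell_j$ are both of order $n/(\lambda+p)$. It follows that $v\asymp np/(\lambda+p)^2$, $\sum_j\ell_j^2\asymp nv$, $\operatorname{tr}H^2\asymp pv$ and $\ell/\|H\|\asymp n/p$. Theorems 1 and 2 now apply. ∎

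For $\lambda=O(p)$, the prior itself approximates the posterior down to $p\asymp n^2$. Independent spins suffice down to $n^{3/2}$, pairs down to $n^{4/3}$, and triples down to $n^{5/4}$. No other approximation of the same order reaches further.

### B. Features with a Constant Correlation

Let the rows of $X$ be independent centered Gaussian vectors with unit variances and common correlation $0\le r\le r_0<1$. Assume $p\gg n\log n$ and $\log p=o(n)$. Then $XX^T\succeq(1-r_0)YY^T$ for a standard Gaussian matrix $Y$. Standard Gaussian tail bounds give the first two hypotheses of Corollary 4 with probability tending to one.

For $\lambda=O(p)$, the Ising threshold is therefore $p\asymp n^{4/3}$, whatever the value of $r$. In the scaling $r=O(1/p)$ of [1], we also have $XX^T\preceq KpI$. Part (b) then covers all penalties, and the boundary is $\lambda+p\asymp n^{2/3}p^{1/2}$.

### C. Arbitrary Standardized Features

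**Corollary 5.** *For every design with $|x_j|^2=n$ for all $j$,*

$$
\mathbb E\,\mathrm{TV}(P_\lambda,Q_2)\le C\big(n^2\lambda^{-3/2}+n/\lambda\big).
$$

*Conversely, if $n\to\infty$ and $\lambda\ll n^{4/3}$, there are such designs with $\mathbb E\,d_2\to1$.*

*Proof.* Use $v\le\ell\le n/(2\lambda)$ and $\sum_j\ell_j\le n$ in Theorem 1. For the converse, choose a multiple $p$ of $n$ with $\max(\lambda,n\log^2n)\le p\ll n^{4/3}$. Repeat each of $n$ orthogonal columns $p/n$ times. Then $XX^T=pI$, and Corollary 4(b) applies. ∎

For comparison, the soybean data in [1] have $n^{4/3}\approx1.2\times10^3$ and $\lambda^*\approx1.65\times10^6$. This compares scales only. We have not tracked constants or tested the model on those data.

## V. Discussion

For responses drawn from the model, the posterior remains close to an Ising model for all $\lambda\gg n^{4/3}$, even when this is far below $\lambda^*$. When $p\gg n^{4/3}$ and the features span the sample space well, no lower bound on the penalty is needed. The other included features act as noise for any given one, so $XX^T/2$ does the work of a large penalty. On the other side of the threshold in Corollary 4, no fitting of pairwise couplings can recover the joint distribution.

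Our proofs use both the flat prior and the law of the response. They do not cover sparse priors, arbitrary fixed responses, or one response followed along the whole path in $\lambda$. We also leave open the limiting distance when $\tau_k$ is of order one.

## VI. Appendix

### A. Standard Tools

The matrix $\sum_jA_j^2=\sum_j\ell_jA_j$ has norm at most $v$ and trace $\tau_0^2$. Hence $\tau_0^2\le nv$. Also $\ell^2\le v\le\ell$.

Put $T_\nu=\operatorname{tr}\Delta^{2\nu}$ for $\nu\ge1$. The noncommutative Khintchine inequality [9] gives

$$
\mathbb E\,T_\nu\le C_\nu\operatorname{tr}\Big(\sum_jA_j^2\Big)^\nu\le C_\nu\tau_{\nu-1}^2. \tag{S1}
$$

For independent centered $\varepsilon_j\in[-1,1]$, the matrix Hoeffding inequality [10] gives

$$
\Pr\Big(\Big\|\sum_j\varepsilon_jA_j\Big\|\ge x\Big)\le2n\,e^{-x^2/(8v)}. \tag{S2}
$$

The direction of an $N(0,\Theta^{-1})$ vector has density $(\det\Theta)^{1/2}(\hat z^T\Theta\hat z)^{-n/2}$ with respect to the uniform law on the sphere. Thus $(s,\hat z)$ has density $e^F$ with respect to the product of the uniform laws.

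Write $z=(I+\Delta)^{1/2}g$, with $g$ standard Gaussian and independent of $s$. Set $\omega=g/|g|$ and $t=\omega^T\Delta\omega$. For a fixed symmetric $B$,

$$
\mathbb E(\omega^TB\omega)^2=\frac{(\operatorname{tr}B)^2+2\operatorname{tr}B^2}{n(n+2)}.
$$

Since $\mathbb E(\operatorname{tr}\Delta)^2=\mathbb E\operatorname{tr}\Delta^2=\tau_0^2$, this yields

$$
\mathbb E(n\omega^TB\omega-\operatorname{tr}B)^2\le2\operatorname{tr}B^2,\qquad n\,\mathbb E(\omega^TB\omega)^2\le\operatorname{tr}B^2,\qquad n\,\mathbb E\,t^2\le3v. \tag{S3}
$$

For a function of uniform spins, let $\nabla_jf=\frac12(f|_{s_j=1}-f|_{s_j=-1})$. We use

$$
\operatorname{Var}f\le\mathbb E|\nabla f|^2,\qquad \log\mathbb E\,e^{f-\mathbb Ef}\le\log\mathbb E\,e^{|\nabla f|^2}. \tag{S4}
$$

The first is the Poincaré inequality. The second follows by the argument of Bobkov and Götze [11], which we recall. Call its right side $L$. The logarithmic Sobolev inequality on the cube and entropy duality give

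$$
\operatorname{Ent}e^{xf}\le\tfrac{x^2}2\mathbb E\big[|\nabla f|^2e^{xf}\big]\le\tfrac{x^2}2\big(\operatorname{Ent}e^{xf}+L\,\mathbb Ee^{xf}\big).
$$

So $x^{-1}\log\mathbb Ee^{xf}$ has derivative at most $L$ on $(0,1]$, and integration proves the claim.

### B. Accuracy of the Expansion

The main difficulty is to show that the truncated model does not place its mass on atypical configurations. The following lemma controls its normalization.

**Lemma 6.** *Let $k\ge1$, and let $\phi\in C^1[-1,1]$ satisfy $|\phi'(x)|\le K(|x|^k+v^{-1/2}|x|^{k+1})$. If $v\le c$, then $f=\operatorname{tr}\phi(\Delta)$ satisfies*

$$
\operatorname{Var}f\le C\tau_k^2,\qquad \log\mathbb E\,e^{f-\mathbb Ef}\le C\tau_k^2.
$$

*Proof.* Let $\Delta_{j,\rho}$ denote $\Delta$ with $s_j$ replaced by $\rho\in[-1,1]$. Then

$$
\nabla_jf=\tfrac12\int_{-1}^1u_j^T\phi'(\Delta_{j,\rho})u_j\,d\rho,\qquad\text{so}\qquad(\nabla_jf)^2\le\ell_j\max_\rho|\phi'(\Delta_{j,\rho})u_j|^2.
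$$

Fix $\nu\ge1$ and $u_j\ne0$, and define $\mu$ by $|\Delta^\nu u_j|=\mu^\nu|u_j|$. Hölder's inequality gives $|\Delta^iu_j|\le\mu^i|u_j|$ for $i\le\nu$. Expanding $(\Delta+(\rho-s_j)A_j)^\nu u_j$ term by term then shows that $|\Delta_{j,\rho}^\nu u_j|\le(\mu+2\ell)^\nu|u_j|$. Using $\ell^2\le v$ and $\sum_j\ell_jA_j\preceq vI$, we get

$$
\sum_j\ell_j\max_\rho|\Delta_{j,\rho}^\nu u_j|^2\le C_\nu(vT_\nu+\tau_\nu^2).
$$

Taking $\nu=k$ and $\nu=k+1$ gives

$$
|\nabla f|^2\le C(U+\tau_k^2),\qquad U=vT_k+T_{k+1}. \tag{S5}
$$

By (S1), $\mathbb EU\le C\tau_k^2$. This proves the variance bound.

The function $v^{-1/2}(vx^{2k}+x^{2k+2})$ also satisfies the hypothesis on $\phi$, with $K=2k+2$. So (S5) gives $|\nabla U|^2\le Cv(U+\tau_k^2)$. For fixed $a>0$ and $v$ small enough in terms of $a$, (S4) and Jensen's inequality imply

$$
\log\mathbb Ee^{aU}\le C_a\tau_k^2+\log\mathbb Ee^{aU/2}\le C_a\tau_k^2+\tfrac12\log\mathbb Ee^{aU}.
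$$

Hence $\log\mathbb Ee^{aU}\le2C_a\tau_k^2$. Take $a$ to be the constant in (S5) and apply (S4) to $f$. ∎

*Proof of Theorem 1.* We may assume that $\tau_k\le1$ and that $v$ is small, since otherwise the bound is trivial. Put $\Theta=\theta(\Delta)$, $\phi=\frac12(\psi-\log\theta)$ and $f=\operatorname{tr}\phi(\Delta)$.

If $k=0$, then $f=0$. Otherwise $2\phi'=(\psi'\theta-\theta')/\theta$, and the numerator is a polynomial with bounded coefficients that is divisible by $x^k$. Moreover, $\theta\ge1/4$ on $[-1,1/2]$ and $\theta\ge\sqrt v/2$ on $[1/2,1]$. Lemma 6 therefore applies.

Let $\mathcal Z$ be the integral of $e^{q_k}$ over uniform $s$ and uniform $\hat z$. Because $x-1\ge\log x$,

$$
\int e^{-\frac n2(\hat z^T\Theta\hat z-1)}d\hat z\le\int(\hat z^T\Theta\hat z)^{-n/2}d\hat z=(\det\Theta)^{-1/2}.
$$

Thus $\log\mathcal Z\le\log\mathbb Ee^f\le\mathbb Ef+C\tau_k^2$. The total variation distance between the joint densities $e^F$ and $e^{q_k}/\mathcal Z$ is

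$$
\mathbb E\big(1-e^{q_k-F}/\mathcal Z\big)_+\le\mathbb E\min\{1,|F-q_k+f|\}+\mathbb E|f-\mathbb Ef|+C\tau_k^2. \tag{S6}
$$

The middle term is at most $C\tau_k$. For the first term, let

$$
B=(I+\Delta)\Theta-I=-(-\Delta)^{k+1}+\epsilon_k\Delta^k(I+\Delta),\qquad b=\omega^TB\omega.
$$

By (S1), $\mathbb E\operatorname{tr}B^2\le C\tau_k^2$. Since $\hat z^TG\hat z=1/(1+t)$ and $\hat z^T\Theta\hat z=(1+b)/(1+t)$,

$$
2(F-q_k+f)=-\log\det(I+B)+n\Big[\frac{b-t}{1+t}+\log(1+t)\Big].
$$

Outside an event of probability $C(\tau_k^2+v)$, both $\|B\|$ and $|t|$ are at most $1/2$. The last expression then equals

$$
nb-\operatorname{tr}B+O(\operatorname{tr}B^2+nb^2+nt^2).
$$

By (S3), the right side of (S6) is at most $C(\tau_k+v)$. Finally, the expected distance between the two conditional laws of $s$ given $\hat z$ is at most twice the distance between the joint laws. These conditional laws are $P_\lambda$ and $Q_k$. ∎

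### C. The Next Interaction Does Not Cancel

For matrices $B_1,\dots,B_m$, let $S(B_1,\dots,B_m)=\sum_\pi B_{\pi(1)}\cdots B_{\pi(m)}$, summed over all permutations. For a tuple $\mathbf j=(j_1,\dots,j_m)$, write $S_{\mathbf j}=S(A_{j_1},\dots,A_{j_m})$. When the indices are distinct, this is the coefficient of $s_{j_1}\cdots s_{j_m}$ in $\Delta^m$. We must rule out substantial cancellation among the different orderings.

**Lemma 7.** *Let $m=k+1$. There is $c>0$ such that, if $\operatorname{tr}H^2\ge\alpha pv$ and $\ell\le c\|H\|$, then*

$$
\Sigma:=\sum_{\mathbf j\text{ with distinct entries}}\|S_{\mathbf j}\|_F^2\ge c\tau_k^2.
$$

*Proof.* The statement is invariant under a common rescaling of the $u_j$. So take $\|H\|=1$ and $v=\ell$. It suffices to show that $\Sigma\ge cp\ell^{m+1}$.

The matrix $M_{ij}=H_{ij}^2$ is positive semidefinite, with $M_{ij}\le\ell^2$ and $\sum_iM_{ij}\le\ell_j$. Also

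$$
\|A_{j_1}\cdots A_{j_m}\|_F^2=\ell_{j_1}M_{j_1j_2}\cdots M_{j_{m-1}j_m}\ell_{j_m}. \tag{S7}
$$

Sum (S7) over $j_m,\dots,j_2$ in that order. A free index contributes at most $\ell$, and an index forced to equal an earlier one contributes at most $\ell^2$. Tuples with a repeated entry therefore contribute $O(p\ell^{m+2})$ to $\sum_{\mathbf j}\|S_{\mathbf j}\|_F^2$. As $\ell$ is small, it is enough to bound the sum over all tuples.

Fix a small $\epsilon>0$ and let $\kappa=\lceil\epsilon/\ell\rceil$. Call a set of $\kappa$ features a *cluster* if some unit vector $w$ satisfies $|u_j^Tw|\ge\epsilon\sqrt\ell$ for all its members. Choose a maximal family of disjoint clusters.

*Case 1: the clusters cover at least $\alpha p/4$ features.* For a cluster $\mathcal C$, the matrix $\sum_{\mathbf j\in\mathcal C^m}S_{\mathbf j}=m!(\sum_{j\in\mathcal C}A_j)^m$ has norm at least $(\kappa\epsilon^2\ell)^m$. By Cauchy–Schwarz,

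$$
\sum_{\mathbf j\in\mathcal C^m}\|S_{\mathbf j}\|_F^2\ge\kappa^m(\epsilon^2\ell)^{2m}.
$$

There are at least $\alpha p/(4\kappa)$ clusters, so the total is at least $\frac\alpha4\epsilon^{5m}p\ell^{m+1}$.

*Case 2: they cover fewer.* Discard the covered features and restrict all sums to the rest. We still have $\mathbf 1^TM\mathbf 1\ge\alpha p\ell/2$. By maximality, for each unit $w$ fewer than $\epsilon/\ell$ indices have $|u_i^Tw|\ge\epsilon\sqrt\ell$. Treating these separately gives, for every $w$,

$$
\sum_i|u_i^Tw|\,A_i\preceq2\epsilon\sqrt\ell\,|w|\,I. \tag{S8}
$$

Let $Z=\sum_j\zeta_jA_j$ with independent standard complex Gaussians $\zeta_j$, and let $c_\nu=\mathbb E\|Z^\nu\|_F^2$. Wick's formula gives $\sum_{\mathbf j}\|S_{\mathbf j}\|_F^2=m!\,c_m$. Define $\Phi(W)=\sum_jA_jWA_j$ for real symmetric $W$, and note that $\|\Phi(W)\|\le\ell\|W\|$.

On holomorphic polynomials in $\zeta$, multiplication by $\zeta_j$ is adjoint to $\partial_j=\partial/\partial\zeta_j$. Therefore, for $f=Z^\nu$,

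$$
\mathbb E\operatorname{tr}\big[(Zf)^*WZf\big]-\mathbb E\operatorname{tr}\big[f^*\Phi(W)f\big]=\sum_{i,j}(u_i^TWu_j)\,\mathbb E\langle u_i^T\partial_jf,\,u_j^T\partial_if\rangle.
$$

By symmetry in $i,j$ and (S8) with $w=Wu_j$, the right side has modulus at most

$$
\sum_{i,j}|u_i^TWu_j|\,\mathbb E|u_i^T\partial_jf|^2\le2\epsilon\ell\|W\|\sum_j\mathbb E\|\partial_jf\|_F^2=2\epsilon\ell\|W\|\,\nu c_\nu. \tag{S9}
$$

The equality uses Euler's identity $\sum_j\zeta_j\partial_jf=\nu f$.

Taking $W=I$ gives $c_{\nu+1}\le(1+2\epsilon\nu)\ell c_\nu$. Since $c_1\le p\ell^2$, we get $c_\nu\le Cp\ell^{\nu+1}$ for $1\le\nu\le m$. Next take $W=\Phi^{m-\nu-1}(I)$ and sum over $\nu=0,\dots,m-1$. The identity telescopes, and (S9) gives

$$
|c_m-\operatorname{tr}\Phi^m(I)|\le C\epsilon\,p\ell^{m+1},
$$

where $C$ does not depend on $\epsilon\le1$. The trace is the sum of (S7) over all tuples. Using $\ell_j\ge(M\mathbf 1)_j$, and then Jensen's inequality for the spectral measure of $M$, we obtain

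$$
\operatorname{tr}\Phi^m(I)\ge\mathbf 1^TM^{m+1}\mathbf 1\ge p^{-m}(\mathbf 1^TM\mathbf 1)^{m+1}\ge p(\alpha\ell/2)^{m+1}.
$$

Choosing $\epsilon$ small in terms of $\alpha$ and $m$ completes the proof. ∎

### D. Breakdown of the Approximation

We now prove Theorem 2. Put $m=k+1$, and note that $v\log n\to0$. The plan is to take $m$ differences of $F$, which annihilate every polynomial of degree $k$, and to show that the result is rarely bounded.

*Step 1: a quadratic form.* Let $\tilde F=-\frac12\log\det(I+\Delta)-\frac12z^T(G-I)z$. By (S3),

$$
F-\tilde F=\tfrac n2\log(1+t)-\tfrac12|g|^2t=\tfrac12(n-|g|^2)t+O_P(nt^2)\to0 \tag{S10}
$$

in probability.

*Step 2: groups of spins.* Assign each feature independently to one of the groups $V_1,\dots,V_m$, with probability $1/(16m)$ each, and otherwise leave it unassigned. Let $V=\bigcup_\nu V_\nu$. By (S2), $\sum_{j\in V}A_j\preceq I/8$ with probability tending to one.

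The sum $\Sigma_V=\sum_{\mathbf j\in V_1\times\dots\times V_m}\|S_{\mathbf j}\|_F^2$ is at most $\Sigma$ and has mean $(16m)^{-m}\Sigma$. It therefore exceeds half its mean with probability bounded away from zero. By Lemma 7, we can fix groups with

$$
\sum_{j\in V}A_j\preceq I/8,\qquad\Sigma_V\ge c\tau_k^2.
$$

*Step 3: making the spins independent.* We use auxiliary Gaussian variables, in the spirit of the decompositions in [12,13]. Define

$$
\Gamma=I+\sum_{j\notin V}s_jA_j-2\sum_{j\in V}A_j.
$$

The event $\Gamma\succeq I/2$ depends only on the spins outside $V$, and by (S2) its probability tends to one. We condition on it in Steps 3–5.

Given $s$, we can then realize $z\sim N(0,I+\Delta)$ as

$$
z=\sum_{j\in V}\varphi_ju_j+\xi,\qquad\varphi_j\sim N(0,2+s_j),\qquad\xi\sim N(0,\Gamma),
$$

with independent $\varphi_j$ and $\xi$. The pairs $(s_j,\varphi_j)$, $j\in V$, are i.i.d. and independent of $(s_{V^c},\xi)$. Hence the spins in $V$ are independent given $\mathcal F=(s_{V^c},\varphi,\xi)$, and $\mathcal F$ determines $z$.

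Draw a conditionally independent copy $s'_j$ of each $s_j$, $j\in V$, given $\mathcal F$. For $T\subseteq\{1,\dots,m\}$, let $s^T$ agree with $s'$ on $\bigcup_{\nu\in T}V_\nu$ and with $s$ elsewhere. Define

$$
\square f=\sum_T(-1)^{m-|T|}f(s^T).
$$

Let $q(s,z)$ be any measurable function that is a polynomial of degree at most $k$ in $s$. Then $\square q=0$.

We now use the decoupling argument of Costello, Tao and Vu [14]. Given $\mathcal F$, applying Cauchy–Schwarz once per group shows that all $2^m$ points $s^T$ lie in a set $\mathcal A$ with probability at least $\Pr(s\in\mathcal A|\mathcal F)^{2^m}$. Take $\mathcal A=\{|\tilde F-q|\le L\}$ and average over $\mathcal F$ using Jensen's inequality. This gives

$$
\Pr(|\tilde F-q|\le L)^{2^m}\le\Pr(|\square\tilde F|\le2^mL). \tag{S11}
$$

The right side does not involve $q$.

*Step 4: the size of $N=\square G$.* Write $G=\sum_{\nu\le m}(-\Delta)^\nu+G(-\Delta)^{m+1}$. Each $s^T$ has the same law as $s$. By (S1) and (S2), the remainder at each $s^T$ has Frobenius norm $O_P(\tau_m)=o_P(\tau_k)$. Up to an error of this size,

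$$
N=(-1)^mS(D_1,\dots,D_m),\qquad D_\nu=\sum_{j\in V_\nu}\chi_jA_j,\qquad\chi_j=s'_j-s_j.
$$

The $\chi_j$ are i.i.d., symmetric and bounded, and their variance is a positive absolute constant. Thus $Y=\|S(D_1,\dots,D_m)\|_F$ satisfies

$$
\mathbb EY^2=(\mathbb E\chi_j^2)^m\,\Sigma_V\ge c\tau_k^2.
$$

The row sums of $(H_{ij}^2)$ are at most $v$, so $\|\sum_jw_jA_j\|_F^2\le v|w|^2$ for every vector $w$. Also $\|D_\nu\|\le2$. Hence $Y$ is $C\sqrt v$-Lipschitz on $[-2,2]^V$, and it is convex in each coordinate.

The convex Poincaré inequality [15, Theorem 3.17] bounds the variance of a separately convex function of independent variables in $[0,1]$ by its squared Lipschitz constant. So $\operatorname{Var}Y\le Cv$. Since $\tau_k\to\infty$, it follows that $\|N\|_F\ge c\tau_k$ with probability tending to one.

*Step 5: anticoncentration.* Given $(s,s',\varphi)$, we have $\square\tilde F=\text{const}-\frac12z^TNz$, where $z$ is Gaussian with covariance $\Gamma$. Its variance is at least

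$$
\tfrac12\|\Gamma^{1/2}N\Gamma^{1/2}\|_F^2\ge\tfrac18\|N\|_F^2.
$$

The Carbery–Wright inequality [16] states that a quadratic polynomial $f$ of a Gaussian vector satisfies $\Pr(|f|\le x)\le C\sqrt x\,(\mathbb Ef^2)^{-1/4}$. By Step 4, the right side of (S11) tends to zero for every fixed $L$.

*Step 6: conclusion.* Removing the conditioning and using (S10), we obtain

$$
\sup_q\Pr(|F-q|\le L)\to0\qquad\text{for every fixed }L.
$$

Choose a $k$-spin model $Q$ that attains $d_k(y)$ to within $1/n$. The choice can be made measurable by using rational coefficients. Then $\log(P_\lambda/Q)=F-q$ for some admissible $q$, and

$$
1-\mathrm{TV}(P_\lambda,Q)=\sum_s\min(P_\lambda,Q)\le\Pr\big(|F-q|\le L\,\big|\,y\big)+2e^{-L}.
$$

Take expectations, let $n\to\infty$, and then let $L\to\infty$. This proves $\mathbb E\,d_k\to1$. ∎

### E. Magnetizations

*Proof of Proposition 3.* Conditioning on the other spins gives $\langle s_j\rangle=\mathbb E[\tanh\nabla_jF\,|\,y]$. By Jensen's inequality, it suffices to bound $\mathbb E(\tanh\nabla_jF-\tanh h_j)^2$.

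Let $\delta^2=24v\log(2n/v)$. By (S2), the event $\|\Delta\|>\delta$ has probability at most $v^3\le\ell^2v$, so its contribution is within the claimed bound.

Now fix $s$ with $\|\Delta\|\le\delta$. Since $\ell\le\delta$, we have $\|\Delta_{j,\rho}\|\le3\delta\le1/2$. The difference $\nabla_jF$ is the average over $\rho\in[-1,1]$ of

$$
\frac12\left[\frac{n(u_j^TG_\rho\hat z)^2}{\hat z^TG_\rho\hat z}-u_j^TG_\rho u_j\right],\qquad G_\rho=(I+\Delta_{j,\rho})^{-1},
$$

and $h_j$ is the same expression with $I$ in place of $G_\rho$. Substitute $\hat z=(I+\Delta)^{1/2}\omega/\sqrt{1+t}$. Both expressions take the form

$$
\tfrac12\big[(1+O(\delta))\,n(w^T\omega)^2-(1+O(\delta))\,\ell_j\big],
$$

where $w$ does not depend on $\omega$ and $|w-u_j|\le C\delta|u_j|$. For every fixed $w$ we have $n^2\,\mathbb E(w^T\omega)^4\le3|w|^4$. Hence both expressions lie within $C\delta\ell_j$ of $\frac12[n(u_j^T\omega)^2-\ell_j]$ in $L^2(\omega)$. Since $\tanh$ is 1-Lipschitz, the result follows. ∎
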